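# Invariance of discrepancy-based approximate Bayesian computation under vanishing Rademacher complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact posterior does not depend on the coordinates in which the data are recorded, but the posterior of approximate Bayesian computation (ABC) generally does. We determine how much of this dependence can be removed within the integral probability semimetrics (IPS) of vanishing Rademacher complexity, for which Legramanti, Durante and Alquier proved uniform concentration. Let $G$ be any group of homeomorphisms of $\mathbb R^d$ that contains the changes of origin, unit and sign of each variable. A $G$-invariant IPS that detects a shift of every variable and has vanishing Rademacher complexity exists if and only if the variables split into two sets. On the first, $G$ acts by permutations and separate monotone maps. On the second, it acts by polynomial maps of bounded degree. No smoothness is assumed. For each such group we find the smallest attainable Rademacher complexity, up to universal constants. For every other group, there are correctly specified models on which invariant ABC with a small threshold never accepts. If such a group consists of smooth maps, every measurable invariant discrepancy, IPS or not, discards one variable completely. In particular, for $d\ge2$, neither affine invariance nor rank invariance can be extended by a single further homeomorphism.

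*Keywords:* ABC, integral probability semimetrics, invariance, Rademacher complexity, transformation groups.

## 1. Introduction

Summary-free approximate Bayesian computation retains the parameter values whose synthetic samples are close to the observed data, under a discrepancy between empirical distributions. Common choices include the maximum mean discrepancy (Park, Jitkrittum and Sejdinovic, 2016), the Wasserstein distance (Bernton et al., 2019) and the Cramér–von Mises distance (Frazier, 2020); see Drovandi and Frazier (2022) for a comparison. These methods spare the analyst the choice of summaries, but not the choice of coordinates. Rescaling a variable, transforming it nonlinearly, or subtracting from it a trend in another variable leaves the exact posterior unchanged. Each of these operations can change the ABC posterior.

Legramanti, Durante and Alquier (2025), henceforth LDA, showed that ABC posteriors concentrate uniformly when the discrepancy is an IPS with a bounded function class and vanishing Rademacher complexity. Coordinates enter their theory twice. In their Example 3.5, the Wasserstein distance is made to satisfy these conditions by mapping the data to a bounded set, and the effect of the chosen map is left open. Their Appendix A treats two discrepancies for which such a choice would not matter. Total variation is unaffected by any measurable bijection, but its Rademacher complexity does not vanish. The Kolmogorov–Smirnov distance on the line is unaffected by monotone maps, and its complexity vanishes. This contrast suggests a question: *which groups of transformations of multivariate data can a discrepancy ignore, while keeping a vanishing Rademacher complexity?*

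Individual examples are classical. Ranks are the maximal invariants of increasing maps (Lehmann and Romano, 2005, Chapter 6). Multivariate Kolmogorov–Smirnov distances have been built from orthants (Bickel, 1969) and from half-spaces (Beran and Millar, 1986). At the other extreme, $f$-divergences are invariant under all bijections, and total variation is the only nontrivial one that is also an IPS (Sriperumbudur et al., 2009). Han, Hu and Long (2021) construct IPS of small Rademacher complexity without prescribing a symmetry group. To our knowledge, the attainable symmetry groups have not been characterized.

This article gives the characterization for all groups of homeomorphisms that contain the changes of units. Section 3.1 shows that ranks and polynomials of bounded degree are the only possibilities, and that they cannot share a variable. Section 3.2 finds the optimal Rademacher complexity for every attainable group. Section 3.3 shows that, for smooth groups, leaving the IPS class does not help. Sections 3.4, 4 and 5 give the consequences for ABC.

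The closest mathematical results that we know come from other fields. Kaplan and Simon (2016) prove that affine groups over the rationals are maximal among closed permutation groups. Cheng et al. (2023) prove interpolation by the flows of affine-invariant families of nonlinear vector fields, which is close to the smooth affine case of our Corollary 4.1. Shattering by group orbits underlies the theory of null dynamical systems (Kerr and Li, 2007). Our setting assumes neither the full affine group nor differentiability, and the answer contains infinitely many groups between the classical examples. Proofs, with credit for the devices they borrow, are in the Supplementary Material.

## 2. Integral probability semimetrics and transformations of the data

Let $y_{1:n}$ be data in $\mathbb R^d$, let $\{\mu_\theta:\theta\in\Theta\}$ be a model, and let $\pi$ be a prior. A class $\mathfrak F$ of Borel functions defines the IPS
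$$\mathcal D_{\mathfrak F}(\mu_1,\mu_2)=\sup_{f\in\mathfrak F}\Big|\int f\,d\mu_1-\int f\,d\mu_2\Big|.$$
We write $\mathcal D_{\mathfrak F}(z,y)$ for its value at the empirical distributions $\hat\mu_z,\hat\mu_y$ of two samples of size $n$. The ABC posterior with threshold $\varepsilon$ is
$$\pi_n^{(\varepsilon)}(d\theta)\propto\pi(d\theta)\,\mu_\theta^n\{z:\mathcal D_{\mathfrak F}(z,y)\le\varepsilon\}.$$
For $x_1,\dots,x_n$ i.i.d. from $\mu$ and independent random signs $\epsilon_k$, put
$$\mathfrak R_{\mu,n}(\mathfrak F)=\mathbb E\sup_{f\in\mathfrak F}\Big|\frac1n\sum_{k=1}^n\epsilon_kf(x_k)\Big|,\qquad \mathfrak R_n(\mathfrak F)=\sup_\mu\mathfrak R_{\mu,n}(\mathfrak F).$$
Suprema over $\mathfrak F$ are assumed measurable. A map $g=(g_1,\dots,g_d)$ acts on a sample point by point.

**Definition 2.1 (Invariance).** Let $G$ be a group of homeomorphisms of $\mathbb R^d$. The IPS $\mathcal D_{\mathfrak F}$ is *$G$-invariant* if $\mathcal D_{\mathfrak F}(gz,gy)=\mathcal D_{\mathfrak F}(z,y)$ for all $g\in G$, all $n$ and all samples $z,y$.

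Under invariance, transforming the data and the model together leaves the ABC posterior unchanged. In practice one keeps a fixed proportion of the closest simulations, so only the ordering of the discrepancies matters. This gives no extra freedom.

**Proposition 2.2.** *Let $\mathfrak F$ be uniformly bounded. Then $\mathcal D_{\mathfrak F}$ is $G$-invariant if and only if, for all $g\in G$ and all samples $y,z,z'$ of equal size,*
$$\mathcal D_{\mathfrak F}(z,y)\le\mathcal D_{\mathfrak F}(z',y)\iff\mathcal D_{\mathfrak F}(gz,gy)\le\mathcal D_{\mathfrak F}(gz',gy).$$

In each of the next three examples, the indicators of a Vapnik–Chervonenkis (VC) class give an invariant IPS with $\mathfrak R_n(\mathfrak F)=O(n^{-1/2})$.

**Example 2.3 (Rank group).** The maps $x\mapsto(u_1(x_{\sigma(1)}),\dots,u_d(x_{\sigma(d)}))$, with $\sigma$ a permutation and $u_i$ homeomorphisms of $\mathbb R$, preserve the class of boxes.

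**Example 2.4 (Affine group).** Invertible affine maps preserve the class of half-spaces.

**Example 2.5 (Polynomial detrending).** Fix $k\ge1$. Transform $x_1,\dots,x_{d-1}$ affinely, and replace $x_d$ by $ax_d+p(x_1,\dots,x_{d-1})$, where $a\neq0$ and $\deg p\le k$. These maps preserve the class of sets $\{a'x_d+p'(x_1,\dots,x_{d-1})\le0\}$, with $a'\in\mathbb R$ and $\deg p'\le k$.

These constructions can be applied side by side to disjoint sets of variables.

**Definition 2.6 (Rank–polynomial group).** The group $G$ is *rank–polynomial* if there are a partition $\{1,\dots,d\}=S\cup T$, with either part possibly empty, and an integer $k$, such that every $g\in G$ has the following form.

- For $i\in S$, $g_i(x)=u_i(x_{\sigma(i)})$, where $\sigma$ permutes $S$ and $u_i$ is a homeomorphism of $\mathbb R$.
- For $i\in T$, $g_i$ is a polynomial of degree at most $k$ in $x_T=(x_j)_{j\in T}$.

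## 3. Invariance properties of discrepancy-based ABC posterior distributions

A discrepancy can gain invariance trivially by ignoring a variable. To exclude this, let $e_1,\dots,e_d$ be the standard basis and define the *sensitivity*
$$\kappa(\mathfrak F)=\min_{1\le i\le d}\ \sup_{\nu,\,t}\ \mathcal D_{\mathfrak F}\big(\nu,\nu(\cdot-te_i)\big),$$
where $\nu$ ranges over absolutely continuous laws and $t$ over $\mathbb R$. We use the following assumptions, of which the first four are those of LDA. Write $\varepsilon^*=\inf_\theta\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)$.

- **(I)** The data are i.i.d. with law $\mu^*$.
- **(II)** For some $L,c_\pi>0$ and all small $t>0$, $\pi\{\theta:\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)\le\varepsilon^*+t\}\ge c_\pi t^L$.
- **(III)** $\sup_{f\in\mathfrak F}\|f\|_\infty\le b<\infty$.
- **(IV)** $\mathfrak R_n(\mathfrak F)\to0$.
- **(V)** $\kappa(\mathfrak F)>0$.
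- **(VI)** $G$ is a group of homeomorphisms of $\mathbb R^d$ containing all maps $x\mapsto(a_1x_1+c_1,\dots,a_dx_d+c_d)$ with $a_i\ne0$.

Every IPS that is a metric satisfies (V). Assumption (VI) says that the origin, unit and sign of each variable are regarded as conventions.

### 3.1. Classification of the attainable invariances

Theorem 3.1 is the main result.

**Theorem 3.1.** *Under (VI), the following are equivalent.*

1. *$G$ is rank–polynomial.*
2. *Some $G$-invariant IPS is a metric, satisfies (III), and has $\mathfrak R_n(\mathfrak F)=O(n^{-1/2})$.*
3. *Some $G$-invariant IPS satisfies (III), (IV) and (V).*
4. *Some $G$-invariant IPS satisfies (III), (V), and $\mathfrak R_{\mu,n}(\mathfrak F)\to0$ for each fixed $\mu$.*

*If these fail, there is a law $\mu_0$ with atomless marginals, depending only on $G$, with the following property. Let $y,z$ be independent i.i.d. samples from any two laws dominated by $\mu_0$. Then, for every $n$ and every $\mathfrak F$ satisfying (III),*
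$$\sup_{g\in G}\mathcal D_{\mathfrak F}(gz,gy)\ge\kappa(\mathfrak F)\quad\text{almost surely.}\tag{3.1}$$

Thus a symmetry that is only assumed continuous must be polynomial wherever it combines variables. Moreover, if an invariance can be attained at any rate, it can be attained at the parametric rate, uniformly over distributions.

Inequality (3.1) does not assume that $\mathcal D_{\mathfrak F}$ is invariant. It therefore also excludes approximate invariance of the form $\mathcal D_{\mathfrak F}(gz,gy)\le C\,\mathcal D_{\mathfrak F}(z,y)$, with $C$ independent of $g$.

### 3.2. Optimal Rademacher complexity under invariance

The cost of an attainable invariance depends on the set of functions that can serve as a coordinate. This set has a simple structure.

**Proposition 3.2.** *Let $G$ be rank–polynomial and satisfy (VI). For each $i\in T$ there is a finite-dimensional space $Q_i$ of polynomials in $x_T$, spanned by $1$, $x_i$ and possibly other monomials free of $x_i$, such that:*

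1. *composition with any $g\in G$ maps each $Q_i$ onto some $Q_j$;*
2. *each element of $Q_i$ is a locally uniform limit of functions $g_i$ with $g\in G$.*

Hence $\bigcup_{i\in T}Q_i$ is the closure of $\{g_i:g\in G,\ i\in T\}$. Put $v(G)=\max_{i\in T}\dim Q_i$, with $v(G)=2$ if $T$ is empty, and
$$r_n(G)=\min\Big\{1,\Big(\frac{v(G)+\log d}{n}\Big)^{1/2}\Big\}.$$

**Theorem 3.3.** *There are universal constants $c,C>0$ such that the following hold for every rank–polynomial $G$ satisfying (VI).*

1. *Every $G$-invariant IPS satisfying (III) has $\mathfrak R_n(\mathfrak F)\ge c\,\kappa(\mathfrak F)\,r_n(G)$ for all $n$.*
2. *There is a class $\mathfrak F_G$ of $[0,1]$-valued functions whose IPS is a $G$-invariant metric, with $\kappa(\mathfrak F_G)=1$ and $\mathfrak R_n(\mathfrak F_G)\le C\,r_n(G)$ for all $n$.*

In Examples 2.3, 2.4 and 2.5, $v(G)$ equals $2$, $d+1$ and $1+\binom{d-1+k}{k}$, respectively. The cost is not governed by the size of the group: the rank group is infinite-dimensional, yet it costs no more than changes of units alone.

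### 3.3. Discrepancies outside the IPS class

One might hope to avoid Theorem 3.1 by using nearest-neighbor estimates of an $f$-divergence, a classifier, or a transformation learned from the data. All such discrepancies are functions $\Delta$ of the pooled sample. Call $\Delta$ $G$-invariant if its value is unchanged when the same $g\in G$ is applied to all its arguments.

**Theorem 3.4.** *Let $G$ satisfy (VI) and consist of $C^\infty$ diffeomorphisms. If $G$ is not rank–polynomial, there is a coordinate $i$ with the following property. For every $N$, every measurable $G$-invariant function on $(\mathbb R^d)^N$ equals, Lebesgue-almost everywhere, a function that does not involve the $i$th coordinate of any argument.*

For smooth groups, the IPS class therefore loses nothing. If invariant statistics can see each variable at all, then an invariant IPS metric with root-$n$ Rademacher complexity exists.

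### 3.4. Consequences for the ABC posterior

**Corollary 3.5.** *Assume (I) and (VI).*

1. *Let $G$ be rank–polynomial, and assume (II) for $\mathfrak F_G$. Put $\bar\varepsilon_n=(\log n/n)^{1/2}$. The ABC posterior based on $\mathfrak F_G$ is $G$-invariant and, with probability tending to one,*
$$\pi_n^{(\varepsilon^*+\bar\varepsilon_n)}\{\theta:\mathcal D_{\mathfrak F_G}(\mu_\theta,\mu^*)>\varepsilon^*+(2+\sqrt{L+2})\,\bar\varepsilon_n\}\le\frac{2\cdot3^L}{c_\pi n}.$$
2. *Suppose $G$ is not rank–polynomial, and let $\mathcal D_{\mathfrak F}$ be $G$-invariant and satisfy (III). If $\mu^*$ and all $\mu_\theta$ are dominated by $\mu_0$, the acceptance probability is almost surely zero for every $n$ and every $\varepsilon<\kappa(\mathfrak F)$. If $G$ consists of $C^\infty$ diffeomorphisms, $\mu_0$ may be replaced by Lebesgue measure.*
3. *In the setting of Theorem 3.4, let $\mu^*$ and all $\mu_\theta$ be absolutely continuous. Under any measurable $G$-invariant discrepancy, the probability of accepting $\theta$ almost surely depends on $\mu_\theta$ only through the law of the coordinates other than $i$.*

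## 4. ABC with affine-invariant and rank-invariant discrepancies

The two classical multivariate invariances cannot be enlarged.

**Corollary 4.1.** *Let $d\ge2$, and let $G$ be a group of homeomorphisms that strictly contains either the affine group or the rank group. Then no $G$-invariant IPS satisfies (III)–(V). Moreover, a measurable statistic that is invariant under the affine group and under one non-affine $C^\infty$ diffeomorphism is constant almost everywhere.*

The half-space and box distances are thus both maximally invariant, and no discrepancy satisfying (III)–(V) has both invariances. In dimension one there is no conflict, because the rank group contains every homeomorphism. For $d\ge2$ and large $n$, Theorem 3.3 gives optimal complexities of order $(d/n)^{1/2}$ under affine invariance and $(\log d/n)^{1/2}$ under rank invariance.

## 5. Illustrative example

Let $\mu_\theta=\mathrm N(\theta,I_2)$ and $\mu^*=\mu_{\theta^*}$, with prior $\mathrm N(0,I_2)$. Let $G_k$ be the group of Example 2.5, so that $v(G_k)=k+2$.

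The metric constructed in Theorem 3.3 lies between the marginal Kolmogorov–Smirnov distances and total variation. Hence (II) holds with $L=2$, and the ABC posterior contracts at $\theta^*$ at rate $(\log n/n)^{1/2}$. This posterior is unchanged when a polynomial trend of degree at most $k$ is removed from the second variable.

Now require invariance under trends of every degree. Alternatively, require it only under $G_1$ and the single map $(x_1,x_2)\mapsto(\sinh x_1,x_2)$. Neither group is rank–polynomial. In both cases the Kolmogorov–Smirnov statistic of the first variable is invariant, so the coordinate lost in Theorem 3.4 is the second. Under every measurable invariant discrepancy, the ABC posterior of $\theta_2$, whenever defined, is then exactly its prior $\mathrm N(0,1)$, at every sample size and threshold.

## 6. Discussion

An analyst who wants ABC to be free of units and to satisfy the conditions of LDA faces a choice for each variable. It can be treated as ordinal, and is then never combined with another variable. Or it can be combined with others, and then only polynomial re-expressions of bounded degree can be ignored. Theorems 3.1, 3.3 and 3.4 do not involve the prior, so they apply equally to two-sample statistics.

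Three matters remain open. First, for some nonsmooth groups the law $\mu_0$ that we construct may be singular, and we do not know whether Theorem 3.4 extends to those groups. Second, the classification uses (VI) throughout, and weaker requirements, such as invariance under a common change of scale only, need other arguments. Third, we make no claim about the cost of evaluating $\mathcal D_{\mathfrak F_G}$ when $v(G)$ is large.

# Supplementary Material

## Appendix A. Shattering by groups of homeomorphisms

Assume (VI). Let $\bar G$ be the closure of $G$ among continuous maps $\mathbb R^d\to\mathbb R^d$, under locally uniform convergence. It is closed under composition. It contains the *diagonal maps* $x\mapsto(a_ix_i+c_i)_i$, where now $a_i=0$ is allowed.

For $J\subseteq\{1,\dots,d\}$, let $M_J$ be the set of maps $s:\mathbb R^J\to\mathbb R^J$ such that $x\mapsto(s(x_J),0)$ belongs to $\bar G$. This set is closed under composition and locally uniform limits. It contains every map obtained from an element of $\bar G$ by freezing the inputs outside $J$ and reading the outputs in $J$.

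We use four terms.

- $G$ *cuts out* a subset $Z$ of a finite set $\Omega\subset\mathbb R^d$ if, for some $i$, the indicator of $Z$ is a pointwise limit on $\Omega$ of functions $m_i$ with $m\in\bar G$. One may equivalently require $m\in G$.
- $G$ *shatters* $\Omega$ if it cuts out every subset of $\Omega$.
- $G$ *interpolates* if, for some $j$, it shatters every finite set whose points have distinct $j$th coordinates.
- A *fold* is a non-monotone function in some $M_{\{i\}}$.

### A.1. From shattering to discrepancies

**Lemma A.1.** *Assume (III). If $G$ cuts out $Z$ from the set of points of the samples $y$ and $z$, then*
$$\sup_{g\in G}\mathcal D_{\mathfrak F}(gz,gy)\ge\kappa(\mathfrak F)\,|\hat\mu_z(Z)-\hat\mu_y(Z)|.$$

*Proof.* For $f\in\mathfrak F$ and absolutely continuous $\nu$, the function $f_\nu(x)=\int f(x+s)\,\nu(ds)$ is continuous. Since $G$ contains the translations, averaging over $s$ gives
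$$\Big|\int f_\nu\circ m\ d(\hat\mu_z-\hat\mu_y)\Big|\le\sup_{g\in G}\mathcal D_{\mathfrak F}(gz,gy)\tag{A.1}$$
for $m\in G$. By continuity this holds for $m\in\bar G$. Apply it to $x\mapsto t\,m_i(x)e_i$, along a sequence for which $m_i$ tends to the indicator of $Z$. The left side tends to $|f_\nu(te_i)-f_\nu(0)|\,|\hat\mu_z(Z)-\hat\mu_y(Z)|$. Take the supremum over $f$, $\nu$ and $t$. ∎

The next proof uses the horseshoe construction of interval dynamics (Block and Coppel, 1992). It is akin to bit extraction in neural networks (Bartlett, Maiorov and Meir, 1998).

**Lemma A.2.** *If $M_{\{i\}}$ contains a fold, there is an atomless law $\lambda$ on $\mathbb R$ such that, almost surely, $G$ shatters every finite set whose $i$th coordinates are given i.i.d. draws from $\lambda$.*

*Proof.* A non-monotone continuous function $\varphi$ has $\varphi(s)=\varphi(s')\ne\varphi(t)$ for some $s<t<s'$. After shrinking $[s,s']$ and composing with affine maps, we may assume that $\varphi(0)=\varphi(1)=0$, that $\varphi>0$ on $(0,1)$, and that $\max_{[0,1]}\varphi\ge2$.

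For each integer $r\ge1$, let $a_r<a_r'$ be the first and last solutions of $r\varphi=1$ in $[0,1]$. Put $J_{r,0}=[0,a_r]$ and $J_{r,1}=[a_r',1]$. These disjoint intervals shrink to $0$ and $1$ as $r\to\infty$, and $r\varphi$ maps each onto $[0,1]$. Define $\psi_1=\mathrm{id}$ and $\psi_{r+1}=(r\varphi)\circ\psi_r$, which belong to $M_{\{i\}}$.

For $\omega\in\{0,1\}^{\mathbb N}$, the sets $\{t:\psi_r(t)\in J_{r,\omega_r}\text{ for all }r\le R\}$ are nonempty, compact and decreasing in $R$. Their minima converge to a point $t(\omega)$ in their intersection. The map $\omega\mapsto t(\omega)$ is Borel and injective. Let $\lambda$ be its law under fair coin tossing.

For independent $\omega^1,\dots,\omega^N$, almost surely every pattern in $\{0,1\}^N$ equals $(\omega^1_r,\dots,\omega^N_r)$ for infinitely many $r$. Along these $r$, the vector $(\psi_r(t(\omega^k)))_{k\le N}$ converges to that pattern. ∎

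### A.2. The structure of groups that do not shatter

**Proposition A.3.** *If $G$ has no fold and does not interpolate, it is rank–polynomial.*

We use two standard facts. The fundamental theorem of affine geometry says that an injective map from a real affine space of dimension at least two into $\mathbb R^d$, taking lines onto lines, is affine. Next, write $\mathrm{Aff}$ for the affine group of $\mathbb R$. A homeomorphism $u$ of $\mathbb R$ that conjugates every translation into $\mathrm{Aff}$ is affine. Indeed, the conjugate of a nontrivial translation has no fixed point, so it is a translation, and Cauchy's functional equation follows.

*Proof.* **Step 1: blocks of variables.** Write $j\to i$ if $g_i$ depends on $x_j$ for some $g\in G$, or equivalently for some $g\in\bar G$.

Let $\varphi(t)=m_i(p+te_j)$ and $\psi(t)=m'_l(p'+te_i)$, with $m,m'\in\bar G$, and let $\alpha\in\mathrm{Aff}$. Insert the diagonal map $x\mapsto p'+\alpha(x_i)e_i$ between $m$ and $m'$. This shows that $\psi\circ\alpha\circ\varphi$ is the $l$th coordinate of an element of $\bar G$ along a line parallel to $e_j$. If $\psi$ is nonconstant and $\varphi(s)\neq\varphi(t)$, we can choose $\alpha$ so that the composite also differs at $s$ and $t$.

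It follows that $\to$ is transitive. It also follows that $\varphi$ is monotone whenever $i\to j$, since otherwise the choice $l=j$ produces a fold.

Call the classes of mutually related indices *blocks*. Fix a block $B$, and let $A$ be the set of $j\notin B$ such that $j\to i$ for $i\in B$. By transitivity, each $g\in G$ induces a map of $\mathbb R^A\times\mathbb R^B$ of the form
$$(x,w)\mapsto(g_A(x),g_B(x,w)).$$
The same is true of $g^{-1}$. Hence $g_A$ and the *fiber maps* $w\mapsto g_B(x,w)$ are homeomorphisms.

The fiber maps, over all $g$ and $x$, form a group $H$, because a translation of $x$ can be inserted to match base points. This group contains the invertible diagonal maps. Each coordinate of each $h\in H$ is monotone along every axis-parallel line.

**Step 2: the fiber maps are either all affine or all in the rank group of $\mathbb R^B$.** Let $h\in H$, and let $p\ne q$ lie on an axis-parallel line $\ell$. Let $\rho$ be the point reflection in the midpoint of $h(p)$ and $h(q)$.

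The map $h^{-1}\rho h\in H$ exchanges $p$ and $q$. Its coordinates are monotone along $\ell$, so it maps the segment $[p,q]$ into itself and has a fixed point there. The image of this point under $h$ is fixed by $\rho$, so it is the midpoint. Thus the closed set $h(\ell)$ is convex. Being homeomorphic to $\mathbb R$, it is a line.

Let $\Sigma$ consist of $0$ and all vectors $v$ such that every $h\in H$ maps every line parallel to $v$ onto a line. This set contains the axes, is closed, and is invariant under diagonal matrices. It is therefore a union of coordinate subspaces. Let $W_1,\dots,W_r$ be the maximal ones. Since $H$ is a group containing the translations, the image of a line with direction in $\Sigma$ again has direction in $\Sigma$.

Consequently $h(p+W_a)$ is an affine subspace contained in some $h(p)+W_{a'}$. Applying the same fact to $h^{-1}$ and using maximality gives equality. For fixed $h$ and $a$, the sets of points $p$ that give the various indices $a'$ are closed and disjoint. Hence $a'$ does not depend on $p$.

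Thus $h$ permutes the families of translates of the $W_a$. It therefore also permutes the families of translates of their minimal nonzero intersections $U_1,\dots,U_s$. These are coordinate subspaces with disjoint index sets. They span $\mathbb R^B$: a coordinate outside their span would never depend on the coordinates of $U_1$, whereas $B$ is a block.

So each $h$ is a product of homeomorphisms $U_a\to U_{\sigma(a)}$ that take lines onto lines. Since $B$ is a block, the permutations $\sigma$ act transitively. Either all $U_a$ have dimension one, or all have dimension at least two and every $h$ is affine.

Call $B$ an *affine block* if all its fiber maps are affine, and a *rank block* otherwise. In a rank block:

$(*)$ For every $l\in B$, some fiber map has a component that is a non-affine function of $w_l$.

To see this, take $h'$ with a non-affine component in some variable $w_{l'}$, and $h''$ whose $l'$th component is a function of $w_l$. Then $h''$ or $h'\circ h''$ has the required property.

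**Step 3: a rank block has $A=\varnothing$.** The commutator argument in this step is in the manner of Maurer and Rhodes (1965).

Suppose $g_i$ depends on $x_j$, where $i\in B$ and $j\in A$. Write $g_i(x,w)=u_x(w_l)$. By continuity, the index $l$ does not depend on $x$. Let $\alpha\in\mathrm{Aff}$ act on coordinate $i$. On $\mathbb R^{A\cup B}$, the map $g^{-1}\alpha g$ changes only $w_l$, and acts on it by
$$u_x^{-1}\alpha u_x.\tag{A.2}$$
Only the identity commutes with all of $\mathrm{Aff}$, so (A.2) depends on $x_j$ for some $\alpha$. By $(*)$, for some possibly different $g,i,x,\alpha$ with the same $l$, the map (A.2) is non-affine.

Let $\mathcal K$ be the group of families $\tau=(\tau_t)_{t\in\mathbb R}$ of homeomorphisms of $\mathbb R$ such that both maps $(t,w)\mapsto(t,\tau_t^{\pm1}(w))$ lie in $M_{\{j,l\}}$. By conjugation and passage to the limit, $\mathcal K$ is invariant under $t\mapsto at+c$, including $a=0$. The members $\tau_t$ of these families therefore form a group $H_0$, which we identify with the constant families. By the preceding paragraph, $H_0$ strictly contains $\mathrm{Aff}$, and $\mathcal K$ contains a nonconstant family.

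Every nontrivial normal subgroup of $H_0$ is transitive on $\mathbb R$, because $\mathrm{Aff}$ is doubly transitive. We claim that two such subgroups $\mathcal N,\mathcal N'$ cannot commute.

Suppose they do. Transitivity of $\mathcal N'$ then implies that no $\eta\in\mathcal N\setminus\{\mathrm{id}\}$ has a fixed point. Given such an $\eta$ and $w\in\mathbb R$, choose $\alpha\in\mathrm{Aff}$ with $\alpha(0)=w$ and $\alpha(\eta(0))=\eta(w)$. The elements $\alpha\eta\alpha^{-1}$ and $\eta$ of $\mathcal N$ agree at $w$, so they coincide. If $\alpha$ had a unique fixed point, $\eta$ would fix it. Hence $\alpha$ is a translation, and $\eta(w)=w+\eta(0)$. So $\mathcal N$ is the translation group, and its normality forces $H_0=\mathrm{Aff}$. This contradiction proves the claim.

For a finite set $E\subset\mathbb R$ and $t\notin E$, put
$$\mathcal N(t,E)=\{\tau_t:\tau\in\mathcal K,\ \tau_s=\mathrm{id}\text{ for all }s\in E\}.$$
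This is a normal subgroup of $H_0$. It is nontrivial for $E=\{s\}$: reparametrize a nonconstant family so that $\tau_t\ne\tau_s$, and multiply it by the constant $\tau_s^{-1}$. Also,
$$[\mathcal N(t,E),\mathcal N(t,E')]\subseteq\mathcal N(t,E\cup E').$$
By the claim and induction, every $\mathcal N(t,E)$ is nontrivial, hence transitive.

Given points with distinct $j$th coordinates, we can therefore move the $l$th coordinate of any one of them to any value, without moving the others. So $G$ interpolates, contrary to the hypothesis.

**Step 4: affine blocks.** Let $B$ be an affine block with $A\ne\varnothing$, and write $g_B(x,w)=\Lambda(x)w+p(x)$. Let $\mathcal V$ be the set of continuous $\Phi:\mathbb R^A\to\mathbb R^B$ whose shear $(x,w)\mapsto(x,w+\Phi(x))$ lies in $M_{A\cup B}$.

Composition, conjugation and limits show that $\mathcal V=\bigoplus_{i\in B}V_ie_i$. Here each $V_i$ is a closed linear space that contains the constants and is invariant under diagonal maps of $x$.

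Conjugating a shear by $g$ gives the first inclusion below. With $\rho(x,w)=(x,-w)$, the map $\rho g^{-1}\rho g$ is the shear by $2\Lambda^{-1}p$, which gives the second:
$$\Lambda^{-1}\,(\Phi\circ g_A)\in\mathcal V\quad\text{for }\Phi\in\mathcal V,\qquad\qquad\Lambda^{-1}p\in\mathcal V.\tag{A.3}$$
In particular, the columns of $\Lambda^{-1}$ belong to $\mathcal V$.

We now use the device of Leshno et al. (1993). By mollification, smooth functions are dense in $V_i$. If $\varphi\in V_i$ is smooth, then $x\mapsto\varphi(c+ax_je_j)$ lies in $V_i$ for all $c$ and $a$. Differentiating $r$ times at $a=0$ gives
$$\partial_j^r\varphi(c)\,x_j^r\in V_i.\tag{A.4}$$
If $V_i$ contained all powers of $x_j$, then $G$ would interpolate. So, for each $j$, some derivative $\partial_j^r$ annihilates all smooth elements of $V_i$. Hence $\mathcal V$ consists of polynomials of bounded degree.

Let $j\in A$. For some $g$, one of $\Lambda^{-1}$ and $\Lambda^{-1}p$ depends on $x_j$. By (A.4), $x_je_i\in\mathcal V$ for some $i$. Then, for every $g\in G$, both $g_j\Lambda^{-1}e_i$ and $\Lambda^{-1}e_i$ are polynomial, by (A.3). The latter never vanishes, so $g_j$ is a rational function without real poles.

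Suppose that $j$ lies in a rank block. By Step 3, $(*)$ and (A.2), some element of $G$ acts on $x_j$ by a non-affine homeomorphism of $\mathbb R$. This homeomorphism and its inverse are rational, so they have degree one. Having no real pole, they are affine, a contradiction. Thus $A$ is a union of affine blocks.

Finally, use induction on the partial order of the affine blocks. If $A=\varnothing$, then $g_B$ is affine. Otherwise, by induction, the maps $g_A$ are polynomials of bounded degree. Applying (A.3) to $g^{-1}$ shows that $\Lambda\circ g_A^{-1}$ is polynomial of bounded degree. So are $\Lambda=(\Lambda\circ g_A^{-1})\circ g_A$ and $p=\Lambda(\Lambda^{-1}p)$.

Definition 2.6 now holds with $S$ the union of the rank blocks and $T$ the union of the affine blocks. ∎

## Appendix B. Proofs of Theorems, Corollaries and Propositions

For independent i.i.d. samples $y,z$ from $\mu$, symmetrization gives
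$$\mathbb E\,\mathcal D_{\mathfrak F}(z,y)\le2\,\mathfrak R_{\mu,n}(\mathfrak F).\tag{B.1}$$

**Proof of Proposition 2.2.** Necessity is clear. For sufficiency, put $\|\xi\|=\sup_{f\in\mathfrak F}|\int f\,d\xi|$ for finitely supported integer-valued measures $\xi$ of total mass zero. We may assume that $\|\cdot\|$ is not identically zero.

Any two such measures can be written as $n(\hat\mu_z-\hat\mu_y)$ and $n(\hat\mu_{z'}-\hat\mu_y)$, by taking a sample $y$ that contains both negative parts. Hence $\|\xi\|\le\|\xi'\|$ if and only if $\|g\xi\|\le\|g\xi'\|$, where $g\xi$ is the image measure. Applying this to integer multiples gives $\|g\xi\|=c\|\xi\|$ for a constant $c$.

The supremum of $\|\delta_x-\delta_{x'}\|$ over $x,x'$ is positive, finite, and unchanged by the bijection $g$. So $c=1$. ∎

**Proof of Theorem 3.1.** The implication $1\Rightarrow2$ follows from Theorem 3.3, proved independently below. The implications $2\Rightarrow3\Rightarrow4$ are immediate.

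Suppose 1 fails. By Proposition A.3, $G$ interpolates or has a fold. In the first case let $\mu_0$ be standard Gaussian. In the second let $\mu_0=\lambda^{\otimes d}$, with $\lambda$ from Lemma A.2.

In either case, $2n$ independent points from $\mu_0$ are almost surely distinct and shattered. The same then holds for laws dominated by $\mu_0$. Lemma A.1, with $Z$ the set of synthetic points, gives (3.1). For an invariant IPS, (B.1) now gives $\mathfrak R_{\mu_0,n}(\mathfrak F)\ge\kappa(\mathfrak F)/2$ for all $n$. So 4 fails. ∎

**Proof of Proposition 3.2.** The decomposition into monomial vector fields below is the one familiar from Demazure (1970).

Let $\mathcal E$ be the span of $1$ and all $g_i$, with $g\in G$ and $i\in T$. It is finite-dimensional, and $G$ acts on it by composition. The closure of this action in $\mathrm{GL}(\mathcal E)$ is a Lie group. Its elements are compositions with polynomial automorphisms of $\mathbb R^T$ that are locally uniform limits of the maps $g_T$. Its Lie algebra $\mathfrak p$ consists of polynomial vector fields with globally defined polynomial flows. The algebra $\mathfrak p$ is $G$-invariant and contains all $\partial_i$ and $x_i\partial_i$.

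Therefore $\mathfrak p$ is spanned by joint eigenvectors of the operators $[x_j\partial_j,\cdot\,]$. Such an eigenvector is either a multiple of $x^\alpha\partial_i$ with $\alpha_i=0$, or has the form $x^\gamma\sum_ic_ix_i\partial_i$ with $\gamma\ge0$.

In the second case we must have $\gamma=0$. Indeed, along the flow, $w=x^\gamma$ solves $w'=\langle\gamma,c\rangle w^2$. Global existence forces $\langle\gamma,c\rangle=0$. The flow is then $x_i\mapsto x_i\exp(sc_ix^\gamma)$, which is not polynomial if $\gamma\ne0$.

Thus $\mathfrak p=\bigoplus_iQ_i\partial_i$, with $Q_i\subseteq\mathcal E$ of the stated form. If $q\in Q_i$ is free of $x_i$, the flow of $q\partial_i$ adds multiples of $q$ to $x_i$. Combining this with rescaling of $x_i$ proves assertion 2.

Call a subspace of $\mathcal E$ *stable* if every field in $\mathfrak p$ maps it into itself. Stable subspaces are spanned by monomials, and composition with $g\in G$ preserves stability.

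Each $Q_i$ is stable. To check this, take $q\in Q_l$ and $q'\in Q_i$. If $l\ne i$, then $q\,\partial_lq'$ is the $i$th component of $[q\partial_l,q'\partial_i]$. If $l=i$, then $\partial_iq'$ is constant. Since $Q_i=\mathfrak p\,x_i$, it is the smallest stable subspace containing $x_i$. Its proper stable subspaces are therefore free of the variable $x_i$, and so is the algebra they generate.

It follows that $Q'=Q_i\circ g$ is not contained in the algebra generated by its proper stable subspaces. Choose a monomial $x^\alpha\in Q'$ outside that algebra. Whenever $\alpha_j\ge1$, differentiation gives $x_j\in Q'$, and hence $Q_j\subseteq Q'$. If all these inclusions were proper, $x^\alpha$ would belong to the algebra. So $Q'=Q_j$ for some $j$. ∎

**Proof of Theorem 3.3.** *Lower bound.* A space of functions of dimension $v$ interpolates arbitrary values at some $v$ points. By Proposition 3.2, $G$ therefore shatters a set of $v(G)$ points. If $T$ is empty, affine functions of $x_1$ suffice. The group also shatters $\lfloor\log_2d\rfloor$ points of $\{0,1\}^d$, chosen so that every binary pattern occurs as a coordinate.

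Let $\mu$ be uniform on a shattered set of size $w=\max\{v(G),\lfloor\log_2d\rfloor\}\ge2$. Let $K$ be binomial with parameters $n$ and $1/w$. Lemma A.1, (B.1) and Jensen's inequality give
$$2\,\mathfrak R_n(\mathfrak F)\ge\frac{\kappa(\mathfrak F)}2\sum_x\mathbb E\,|\hat\mu_z\{x\}-\hat\mu_y\{x\}|\ge\frac{\kappa(\mathfrak F)\,w}{2n}\,\mathbb E\,|K-n/w|.$$
The variance $s^2$ of $K$ is at least $n/(2w)$, and its fourth central moment is at most $s^2+3s^4$. By Hölder's inequality,
$$\mathbb E\,|K-n/w|\ge s^3(s^2+3s^4)^{-1/2}\ge\tfrac12\min\{s,s^2\}.$$
Hence $\mathfrak R_n(\mathfrak F)\ge\kappa(\mathfrak F)\min\{1,(w/n)^{1/2}\}/16$, which proves assertion 1.

*Upper bound.* We use three standard facts (Wainwright, 2019, Section 4.3 and Example 5.24).

- The sets $\{q\le0\}$, with $q$ in a linear space of dimension $v$, have VC dimension at most $v$.
- Pairwise intersections of members of two VC classes form a VC class.
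- The indicators of a class of VC dimension $v\ge1$ have $\mathfrak R_n\le C(v/n)^{1/2}$.

Let $\mathfrak F_0$ consist of the indicators of $\{q\le0\}$ for $q\in\bigcup_iQ_i$, and of $\{x_j\le t\}$ and $\{x_j\ge t\}$ for $j\in S$, $t\in\mathbb R$. Composition with $g\in G$ permutes $\mathfrak F_0$. The class contains the indicators of all sets $\{x_i\le t\}$, so $\kappa(\mathfrak F_0)=1$.

This class is a union of $d$ classes of VC dimension at most $v=v(G)$. If it shatters $N\ge v$ points, Sauer's lemma gives $2^N\le d(eN/v)^v$. Its VC dimension is therefore at most $C(v+\log d)$, and $\mathfrak R_n(\mathfrak F_0)\le Cr_n(G)$.

Let $\mathfrak F_1$ consist of the indicators of $\{x_S\in R\}\cap\{q\le0\}$, where $R$ is a compact box and $q\in\mathcal E$. This is a VC class, and $G$ permutes it. Since $\mathcal E$ contains all affine functions of $x_T$, the Cramér–Wold theorem shows that $\mathfrak F_1$ separates probability measures.

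Choose $\eta\in(0,1]$ so that $\eta\,\mathfrak R_n(\mathfrak F_1)\le n^{-1/2}$ for all $n$. Then $\mathfrak F_G=\mathfrak F_0\cup\eta\mathfrak F_1$ has the required properties. ∎

**Proof of Theorem 3.4.** After composing with $\arctan$, it suffices to treat bounded functions. Let $\mathfrak g$ be the space of smooth vector fields $X$ on $\mathbb R^d$ such that
$$\sum_{k=1}^NX(x^k)\cdot\nabla_{x^k}\Delta=0\tag{B.2}$$
in the sense of distributions, for every $N$ and every bounded measurable $G$-invariant $\Delta(x^1,\dots,x^N)$.

The space $\mathfrak g$ is closed under local $C^1$ convergence. It is invariant under the pullbacks $g^*X=(Dg)^{-1}(X\circ g)$, for $g\in G$. It contains $\partial_i$ and $x_i\partial_i$, whose flows lie in $G$.

Let $X\in\mathfrak g$ and $i\ne j$. Pull $X$ back by the rescaling of $x_i$ by $a$, multiply by $a$, and let $a\to0$. This gives $(X_i|_{x_i=0})\,\partial_i\in\mathfrak g$. Translating first, and then rescaling the other variables, gives $X_i(c+ax_je_j)\,\partial_i\in\mathfrak g$ for all $c$ and $a$. Differentiating at $a=0$ yields
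$$\partial_j^rX_i(c)\,x_j^r\,\partial_i\in\mathfrak g.\tag{B.3}$$

We claim that, for some $i\neq j$, all the fields $x_j^r\partial_i$ belong to $\mathfrak g$. Suppose not. By (B.3), there is $r\ge1$ such that $\partial_j^rX_l=0$ for all $X\in\mathfrak g$ and all $l\ne j$.

By Proposition A.3 and Lemma A.2, $G$ shatters $r+2$ points on some line $\ell$ parallel to an axis $e_j$. Cutting out alternate points gives $g\in G$ and an index $i$ such that $g_i-1/2$ changes sign at least $r+1$ times on $\ell$. The fields $Y=g^*\partial_i$ and $g_iY=g^*(x_i\partial_i)$ belong to $\mathfrak g$. There are two cases.

- Suppose $Y_l$ is not identically zero on $\ell$, for some $l\ne j$. Then $Y_l$ and $(g_i-1/2)Y_l$ are polynomials of degree less than $r$ on $\ell$. The second has at least $r+1$ zeros, so it vanishes. This forces $g_i=1/2$ on $\ell$.
- Otherwise $Y$ is parallel to $e_j$ along $\ell$. Since $Y\cdot\nabla g_i=1$, the function $g_i$ is strictly monotone on $\ell$.

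Both cases contradict the sign changes, which proves the claim.

Take $i\ne j$ as in the claim. Equation (B.2) gives $\sum_k(x^k_j)^r\,\partial\Delta/\partial x^k_i=0$ for $r=0,\dots,N-1$. On the open set where $x_j^1,\dots,x_j^N$ are distinct, the Vandermonde matrix has a smooth inverse. So $\partial\Delta/\partial x_i^k=0$ there, for every $k$. This set has full measure and places no restriction on the $i$th coordinates, so the conclusion follows. ∎

**Proof of Corollary 3.5.** Theorem 3.3 of LDA states the following. Assume (I)–(IV), and let $\bar\varepsilon_n\to0$, $n\bar\varepsilon_n^2\to\infty$ and $\bar\varepsilon_n/\mathfrak R_n(\mathfrak F)\to\infty$. Then, with probability tending to one, the ABC posterior with threshold $\varepsilon^*+\bar\varepsilon_n$ gives mass at most $2\cdot3^L/(c_\pi n)$ to the set where
$$\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)>\varepsilon^*+\tfrac43\bar\varepsilon_n+2\mathfrak R_n(\mathfrak F)+\{2b^2n^{-1}\log(n/\bar\varepsilon_n^L)\}^{1/2}.$$
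For $\mathfrak F_G$ we have $b=1$ and $\mathfrak R_n=o(\bar\varepsilon_n)$. The last term is at most $\sqrt{L+2}\,\bar\varepsilon_n$ for $n\ge3$. This proves assertion 1.

Assertion 3 follows from Theorem 3.4 and Fubini's theorem. The first part of assertion 2 follows from (3.1).

For its second part, apply (A.1) with $m(x)=tx_ie_i$, where $i$ is given by Theorem 3.4. For each $\delta>0$, this shows that $\mathcal D_{\mathfrak F}(z,y)\ge\kappa(\mathfrak F)-\delta$ whenever the $i$th coordinates of $y$ are close enough to $0$ and those of $z$ are close enough to $1$, whatever the other coordinates are. By Theorem 3.4, the inequality then holds almost everywhere. Let $\delta\to0$. ∎

**Proof of Corollary 4.1.** By Theorem 3.1, it suffices for the first assertion to show that $G$ is not rank–polynomial. Suppose that it is.

If $G$ contains the rank group, then $T$ is empty, so $G$ equals the rank group.

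If $G$ contains the affine group, then $S$ is empty, because $d\ge2$. Suppose some $q\in Q_i$ has degree $k\ge2$. For a generic invertible linear map $\Lambda$, the polynomial $q\circ\Lambda$ contains every pure power $x_j^k$. It then lies in no $Q_j$, contrary to Proposition 3.2. So $G$ equals the affine group. Both cases contradict strict containment.

For the last assertion, apply Theorem 3.4 to the group generated by the affine maps and the given diffeomorphism. An invariant statistic ignores one coordinate, almost everywhere. By invariance under permutations of the coordinates, it ignores all of them. ∎
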